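# Worst-case Bounds for Finding the Best Learning Rate of On-line Gradient Descent

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study the total squared loss of on-line gradient descent on a fixed sequence of examples as a function of the learning rate. We determine exactly which functions can occur: they are the polynomials whose Chebyshev transform is nonnegative, and all of them already occur in the plane. We then ask how many runs of the algorithm are needed to find a rate whose loss is within a factor $1+\varepsilon$ of the best in the stable range. The answer is $(2/\pi^2+o(1))\ln^2(1/\varepsilon)$. The upper bound holds for sequences of any length in any inner product space, with rates that are fixed in advance. The lower bound holds even for adaptive, randomized searches that know every example except the last. Finally, we give an on-line algorithm that uses a polylogarithmic number of copies of gradient descent and comes within a logarithmic additive term of the best rate in hindsight.

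**Keywords:** Widrow-Hoff algorithm, gradient descent, learning rate, on-line learning, inner product spaces, rational interpolation.

## 1 Introduction

Let $\boldsymbol s=\langle(\boldsymbol x_t,y_t)\rangle_{t\le m}$ be a sequence of examples whose labels $y_t$ are real and whose instances $\boldsymbol x_t$ have norm at most $X$ in a real inner product space. The algorithm **GD** starts from $\boldsymbol w_1=0$. On trial $t$ it

- predicts $\hat y_t=(\boldsymbol w_t,\boldsymbol x_t)$,
- observes the error $e_t=y_t-\hat y_t$,
- sets $\boldsymbol w_{t+1}=\boldsymbol w_t+(\beta/X^2)e_t\boldsymbol x_t$.

We call $\beta\in[0,2]$ the *rate* and $L(\beta)=\sum_te_t^2$ the *loss curve* of $\boldsymbol s$.

Cesa-Bianchi, Long and Warmuth [CLW93] bounded $L(\beta)$ in terms of the loss of a fixed linear predictor, and chose $\beta$ to minimize their bound. This choice is minimax optimal. On a particular sequence, however, it need not be close to minimizing $L$. If the target drifts, for instance, **GD** can do much better than every fixed predictor. In practice one therefore tries several rates and looks at the losses. We ask two questions about this practice. *What can a loss curve look like? How many runs does it take to minimize one?*

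Most later work on tuning also aims at the best *bound*. This includes self-confident rates [ACG02], MetaGrad [EKH21], and parameter-free searches for stochastic optimization [CH22, ZYA+26]. Closest to our aim, Koolen, van Erven and Grünwald [KEG14] compete with the actual performance of the best rate of the Hedge algorithm, up to polylogarithmic factors. Gupta and Roughgarden [GR17] bound the number of sample problems needed to learn a step size. For least squares, the dependence of the error on the rate has been studied under stochastic assumptions [AAS+16, CBS26], and Farnum [Far92] examined the loss curve of exponential smoothing, which is the case $\boldsymbol x_t\equiv1$. We know of no earlier characterization of loss curves and no earlier sharp bound on the number of runs.

Several of our tools are borrowed. Lemma 4.1 is the progress calculation of [CLW93], which is also central to the $H^\infty$ analysis of [HSK96]. We apply it to two runs with complex rates. Blaschke product estimates like Lemmas 5.1 and 5.4 are familiar from the rational approximation of Markov functions and resolvents [BR09, DKZ09]. Lemmas 5.2 and 7.1 are versions of estimates of Newman [New64] and Ganelius [Gan76]. The contraction in Lemma 5.4 appears in work on the Kaczmarz algorithm [HS05], and linear combinations of runs are used for extrapolation in [DDB20]. We prove the versions we need.

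## 2 Overview of results

Write $L(\beta)=\sum_np_n(1-\beta)^n$, and let $U_n$ be the Chebyshev polynomials of the second kind. Theorem 4.1 states that a polynomial $L$ is a loss curve if and only if
$$\sum_np_nU_n(\xi)\ge0\qquad\text{for all real }\xi .$$
It follows that every loss curve has the form
$$M(\beta)=\int_{[0,1]}\frac{d\mu(\alpha)}{\alpha\beta^2+(1-\alpha)(2-\beta)^2}\tag{2.1}$$
for a finite nonnegative measure $\mu$. We call any such function a *mixture*, allowing the value $+\infty$ at $\beta=0$ and $\beta=2$. Conversely, every mixture is a limit of loss curves.

A *$k$-run tuner* chooses $k$ rates one after another, is told the value of $L$ at each, and then outputs a rate $\hat\beta$. It receives no other information. Its *ratio* on $\boldsymbol s$ is $L(\hat\beta)/L^*$, where $L^*=\min_{[0,2]}L$. (If some label is nonzero, then $L^*>0$.) Let $\rho_k$ be the infimum of the worst-case ratios of deterministic $k$-run tuners. Theorems 5.1 and 7.1 give, for $k\ge3$,
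$$1+\tfrac14e^{-\pi\sqrt{(k+1)/2}}\ \le\ \rho_k\ \le\ \left(1+1000\,e^{-\pi\sqrt{\lfloor(k-1)/2\rfloor}}\right)^2 .$$
The two sides match to within constants:
$$\rho_k=1+\Theta\big(e^{-\pi\sqrt{k/2}}\big).\tag{2.2}$$
The number of runs needed for ratio $1+\varepsilon$ is therefore
$$\left(\frac2{\pi^2}+o(1)\right)\ln^2\frac1\varepsilon .\tag{2.3}$$

Theorem 7.2 shows that (2.3), constant included, still holds when the tuner may randomize, inspect the individual predictions, and read all examples but the last. For comparison, grid search needs at least $\varepsilon^{-1/2}$ runs, and local search guarantees no finite ratio.

We also treat the on-line problem. If $|y_t|\le Y$ and a bound $E\ge L^*$ is known, Theorem 5.2 obtains total loss
$$L^*+O\big(Y^2\ln(2+E/Y^2)\big)$$
from $O(\ln^2(2+E/Y^2))$ copies of **GD**.

Section 3 fixes notation and Section 4 characterizes the loss curves. Section 5 applies the characterization to tuning. Section 6 examines grid search and local search, Section 7 proves the lower bounds, and Section 8 lists open problems.

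## 3 Preliminaries

Dividing the instances by $X$, we assume from now on that $X=1$. We describe a rate by any of the coordinates
$$z=1-\beta,\qquad\tau=\frac{\beta}{2-\beta},\qquad u=\ln\tau ,$$
so that $z=-\tanh(u/2)$. Subscripts and other marks carry over from one coordinate to another. The errors $e_t(z)$ are real polynomials in $z$, and we call $P(z)=L(1-z)=\sum_te_t(z)^2$ the *loss polynomial*.

Let $g(v)=\ln\coth(|v|/2)=2\sum_{l\text{ odd}}e^{-l|v|}/l$. This function is positive, even, and convex on each half-line. Termwise integration gives
$$\int_{\boldsymbol R}g(v)\,dv=\frac{\pi^2}2,\qquad\int_{\boldsymbol R}|v|\,g(v)\,dv\le\frac{\pi^2}2 .\tag{3.1}$$
For a finite set $S=\{\beta_j\}\subset(0,2)$ and $\beta\in(0,2)$, define
$$B_S(\beta)=\prod_j\left|\frac{z-z_j}{1-z_jz}\right|=\prod_j\left|\frac{\tau-\tau_j}{\tau+\tau_j}\right|=\exp\Big(-\sum_jg(u-u_j)\Big).$$

The *transform* of a polynomial $P(z)=\sum_np_nz^n$ is $\tilde P(\xi)=\sum_np_nU_n(\xi)$. This is a linear bijection of the real polynomials that preserves degrees and fixes constants. If $\xi\ne\pm1$ and $z,z'$ are the roots of $z^2-2\xi z+1$, then $U_n(\xi)=(z^{n+1}-z'^{\,n+1})/(z-z')$. Hence
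$$\tilde P(\xi)=\frac{zP(z)-z'P(z')}{z-z'} .\tag{3.2}$$
The $U_n$ are orthonormal for the weight $\frac2\pi\sqrt{1-\xi^2}$, and their generating function is $1/(1-2\xi z+z^2)$. Therefore
$$P(z)=\frac2\pi\int_{-1}^1\frac{\tilde P(\xi)\sqrt{1-\xi^2}}{1-2\xi z+z^2}\,d\xi\qquad(-1\le z\le1).\tag{3.3}$$
The endpoints $z=\pm1$ follow by dominated convergence, since $1-2\xi z+z^2\ge1-\xi^2$.

## 4 The loss curves of the gradient descent algorithm

### 4.1 Comparing two runs

The update of **GD** makes sense for complex $z$. The hypothesis then has a real and an imaginary part, and the prediction is extended linearly. We measure the progress of one run toward another.

**Lemma 4.1:** *For all complex $z,z'$,*
$$\sum_t|e_t(z)-e_t(z')|^2\le\sum_t|ze_t(z)-z'e_t(z')|^2 .$$

**Proof.** Let $\boldsymbol d_t$, $a_t$ and $b_t$ be the real parts of $\boldsymbol w_t(z)-\boldsymbol w_t(z')$, $e_t(z)-e_t(z')$ and $ze_t(z)-z'e_t(z')$. Then $(\boldsymbol d_t,\boldsymbol x_t)=-a_t$ and $\boldsymbol d_{t+1}=\boldsymbol d_t+(a_t-b_t)\boldsymbol x_t$. Since $\|\boldsymbol x_t\|\le1$,
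$$\|\boldsymbol d_{t+1}\|^2-\|\boldsymbol d_t\|^2\le-2a_t(a_t-b_t)+(a_t-b_t)^2=b_t^2-a_t^2 .$$
Summing and using $\boldsymbol d_1=0$ gives $\sum a_t^2\le\sum b_t^2$. The same argument applies to the imaginary parts. □

When $zz'=1$, any two numbers $e,e'$ satisfy
$$(ze-z'e')^2-(e-e')^2=(z-z')(ze^2-z'e'^2).$$
For a loss polynomial, (3.2) thus becomes
$$\tilde P(\xi)=\sum_t\left[\left(\frac{ze_t(z)-z'e_t(z')}{z-z'}\right)^2-\left(\frac{e_t(z)-e_t(z')}{z-z'}\right)^2\right].\tag{4.1}$$

### 4.2 The characterization

We build sequences from one-dimensional blocks.

**Lemma 4.2:** *Let $a$ be a real polynomial of degree less than $m$. There is a sequence of $m$ examples in $\boldsymbol R$, with all instances equal to $1$, for which $\tilde P=\tilde a^2$ and $w_{m+1}(z)=a(1)-za(z)$.*

**Proof.** Write $a=\sum_na_nz^n$. Put $y_0=0$ and $y_t=y_{t-1}+a_{m-t}$. The update gives $w_{t+1}=y_t-ze_t$, so $e_1=a_{m-1}$ and $e_{t+1}=a_{m-t-1}+ze_t$. Hence $e_m=a(z)$. As $y_m=a(1)$, the formula for $w_{m+1}$ follows.

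Moreover, $e_1(z)=e_1(z')$ and $e_{t+1}(z)-e_{t+1}(z')=ze_t(z)-z'e_t(z')$. So (4.1) telescopes to
$$\left(\frac{za(z)-z'a(z')}{z-z'}\right)^2=\tilde a(\xi)^2 .\qquad\square$$

If we concatenate sequences whose instances lie in mutually orthogonal subspaces, their loss polynomials add, and so do their final hypotheses.

**Theorem 4.1:** *A real polynomial $P$ is the loss polynomial of some sequence in some inner product space if and only if $\tilde P\ge0$ on $\boldsymbol R$. If this holds and $\deg P\le2m-2$, then $P$ is the loss polynomial of $2m$ examples in $\boldsymbol R^2$ whose instances are coordinate vectors.*

**Proof.** Let $P$ be a loss polynomial and let $\xi\ne\pm1$ be real. The roots $z,z'$ are either both real or complex conjugates. In either case all the quotients in (4.1) are real, so their squares equal their squared moduli. Lemma 4.1 gives $\tilde P(\xi)\ge0$. Continuity covers $\xi=\pm1$.

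Conversely, a nonnegative polynomial of degree at most $2m-2$ is a sum of two squares of real polynomials of degree less than $m$. Realize each square on its own coordinate axis by Lemma 4.2. □

**Corollary 4.1:** *Every loss curve is a mixture. Every mixture is a limit of loss curves, uniformly on compact subsets of $(0,2)$.*

**Proof.** With $\alpha=(1+\xi)/2$ we have
$$1-2\xi z+z^2=\alpha\beta^2+(1-\alpha)(2-\beta)^2 .$$
The first claim now follows from (3.3) and Theorem 4.1. By the Weierstrass theorem, the measures $q(\xi)^2\sqrt{1-\xi^2}\,d\xi$ with $q$ a polynomial are weakly dense among the finite nonnegative measures on $[-1,1]$. Each of them gives a loss curve. The kernel in (2.1) is jointly continuous on $[0,1]\times(0,2)$, so the second claim follows. □

It is often convenient to write a mixture as
$$M(\beta)=\frac{(1+\tau)^2}4F(\tau),\qquad F(\tau)=\int\frac{d\mu(\alpha)}{\alpha\tau^2+1-\alpha}.\tag{4.2}$$
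The function $F=(2-\beta)^2M$ is nonincreasing. The reflection $\beta\mapsto2-\beta$ preserves mixtures, so $\beta^2M$ is nondecreasing. In particular, $L(1)\le4L^*$ on every sequence.

The lower bounds will use the following approximation, which is exact at prescribed points.

**Lemma 4.3:** *Let $P$ be a real polynomial with $\tilde P>0$ on $[-1,1]$. Let $Z\subset[-1,1]$ be finite and let $\varepsilon>0$. Some loss polynomial equals $P$ on $Z$ and is within $\varepsilon$ of $P$ on $[-1,1]$.*

**Proof.** Let $P_n$ be the polynomial with transform $\xi^{2n}$. By (3.3), on $[-1,1]$ we have
$$|P_n|\le\frac2\pi\int_{-1}^1\frac{\xi^{2n}}{\sqrt{1-\xi^2}}\,d\xi\longrightarrow0 .$$
Let $Q_n$ be the Lagrange interpolant of $P_n$ on $Z$. Its degree is bounded and its coefficients tend to $0$. Thus $P+P_n-Q_n$ equals $P$ on $Z$ and tends to $P$ uniformly on $[-1,1]$.

Choose $c>1$ with $\tilde P>0$ on $[-c,c]$. For large $n$ we have $\tilde P-\tilde Q_n>0$ on $[-c,c]$ and $|\tilde P-\tilde Q_n|\le\xi^{2n}$ outside it. Theorem 4.1 then applies to $P+P_n-Q_n$. □

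**Normalized loss.** The paper [CLW93] also considers the step size $\beta/\|\boldsymbol x_t\|^2$ with the loss $\sum_te_t^2/\|\boldsymbol x_t\|^2$. This is the loss curve of the examples $(\boldsymbol x_t/\|\boldsymbol x_t\|,\,y_t/\|\boldsymbol x_t\|)$. Theorems 4.1 and 5.1 therefore hold for the normalized loss too.

## 5 Application to tuning the learning rate

### 5.1 Tuning from total losses

For $n\ge1$ put $R=\pi\sqrt n$. Let $S_n$ consist of the $2n+1$ rates with
$$u=\pm\big(R-\pi\sqrt j\big),\qquad j=0,\dots,n .$$

> **Algorithm TUNE.** Input: $n\ge1$.
>
> 1. Run **GD** at each rate in $S_n$ and record the total losses.
> 2. Let $H(\beta)$ be the supremum of $M(\beta)$ over all mixtures $M$ that take the recorded values on $S_n$.
> 3. Output a minimizer $\hat\beta$ of $H$ on $[0,2]$.
>
> Figure 5.1: Algorithm **TUNE**. (See Theorem 5.1.)

The value $H(\beta)$ is that of a linear program in $\mu$ with $2n+1$ equality constraints. Mixtures are lower semicontinuous by Fatou's lemma. Hence so is $H$, and its minimum is attained.

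**Theorem 5.1:** *On every sequence, the output of* **TUNE** *satisfies*
$$L(\hat\beta)\le\big(1+1000\,e^{-\pi\sqrt n}\big)^2L^* .$$

The proof rests on three lemmas.

**Lemma 5.1:** *Let $F_1,F_2$ be of the form (4.2) and agree at the rates of a finite set $S\subset(0,2)$. For $\beta\in(0,2)$ and $b=B_S(\beta)$,*
$$(1-b)^2F_1(\tau)\le(1+b)^2F_2(\tau).$$

**Proof.** We may assume that $S\ne\emptyset$ and $\beta\notin S$. Let $A(\zeta)=\prod_j(\zeta-\tau_j)/(\zeta+\tau_j)$, and define a rational function $r$ by
$$r(\zeta^2)=\tfrac12\big(A(\zeta)+A(-\zeta)\big).$$
It is finite at infinity, and its only poles are simple ones at the $\tau_j^2$. Since $|A|=1$ on the imaginary axis, $|r|\le1$ on $(-\infty,0]$. Since $A(-\tau)=1/A(\tau)$, we have $|r(\tau^2)|=1/\kappa$ with $\kappa=2b/(1+b^2)$.

Partial fractions give constants $c_j$ with
$$\frac{1-r(v)/r(\tau^2)}{\tau^2-v}=\sum_j\frac{c_j}{\tau_j^2-v}.$$
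Put $v=1-1/\alpha$ and divide by $\alpha$ to obtain
$$\left|\frac1{\alpha\tau^2+1-\alpha}-\sum_j\frac{c_j}{\alpha\tau_j^2+1-\alpha}\right|\le\frac\kappa{\alpha\tau^2+1-\alpha}.$$
This extends to $\alpha=0$ by continuity. Integrating against the two measures gives
$$(1-\kappa)F_1(\tau)\le\sum_jc_jF_1(\tau_j)=\sum_jc_jF_2(\tau_j)\le(1+\kappa)F_2(\tau).$$
Multiply by $1+b^2$. □

**Lemma 5.2:** *For all $\beta\in(0,2)$, $B_{S_n}(\beta)\le36\,e^{|u|-R}$.*

**Proof.** Assume that $\beta\notin S_n$. In the coordinate $u$, the points of $S_n$ cut $[-R,R]$ into intervals. Let $\nu$ equal $1/h$ on each such interval of length $h$, and $0$ outside $[-R,R]$. Where $R-|v|$ lies between $\pi\sqrt j$ and $\pi\sqrt{j+1}$, we have $\nu(v)=(\sqrt j+\sqrt{j+1})/\pi$. Hence for all $v$,
$$\nu(v)\ge\frac2{\pi^2}\Big(R-|v|-\frac\pi2\Big).$$

Consider the function $v\mapsto g(u-v)$. On an interval that does not contain $u$ it is convex, so the mean of its two endpoint values is at least its average over the interval.

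Suppose that an interval of length $h$ contains $u$. By convexity of $g$ on $(0,\infty)$, the mean of the endpoint values is at least $g(h/2)$. The average over the interval is at most $\frac2h\int_0^{h/2}g$. Since $v\coth(v/2)$ increases for $v>0$, we have $g(v)\le g(h/2)+\ln(h/(2v))$ on $(0,h/2]$. So this average is at most $g(h/2)+1$.

Adding over the intervals and using (3.1),
$$
\begin{aligned}
-\ln B_{S_n}(\beta)&\ge\int g(u-v)\nu(v)\,dv-1\\
&\ge\frac2{\pi^2}\int g(v)\Big(R-|u|-|v|-\frac\pi2\Big)dv-1\ \ge\ R-|u|-\frac\pi2-2 .
\end{aligned}
$$
Finally, $e^{2+\pi/2}<36$. □

By these lemmas the runs determine $L$ to relative accuracy about $e^{|u|-R}$, which is poor near the ends of the range. The next lemma removes the factor $e^{|u|}$ by moving the rate slightly toward $1$. This is what yields the sharp exponent.

**Lemma 5.3:** *For each $\beta\in[0,2]$ there is a rate $\beta'$ such that any two mixtures that agree on $S_n$ satisfy*
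$$M_1(\beta')\le(1+1000e^{-R})^2M_2(\beta).$$

**Proof.** The set $S_n$ is invariant under reflection, so assume that $\tau\le1$. By (4.2) it suffices to find $\tau'\in[\tau,\tau+1000e^{-R}]$, independent of the mixtures, with $F_1(\tau')\le F_2(\tau)$.

Let $j$ be the least index in $\{0,\dots,n\}$ for which $\sigma=e^{\pi\sqrt j-R}$ is at least $\tau$. If $\sigma=\tau$ or $j\le2$, take $\tau'=\sigma$. This works because $F_1(\sigma)=F_2(\sigma)\le F_2(\tau)$ and $e^{\pi\sqrt2}<1000$.

Otherwise $1<\sigma/\tau\le e^{\pi(\sqrt3-\sqrt2)}<e$. For $v>0$ write
$$F_i(v)=F_i(\sigma)+(\sigma^2-v^2)G_i(v),\qquad G_i(v)=\int\frac1{\alpha v^2+1-\alpha}\cdot\frac{\alpha\,d\mu_i(\alpha)}{\alpha\sigma^2+1-\alpha}.$$
The $G_i$ again have the form (4.2), and they agree at the $2n$ points of $S_n$ other than $\sigma$. By Lemma 5.1, $\lambda G_1(\tau)\le G_2(\tau)$, where
$$\lambda=\Big(\frac{1-b}{1+b}\Big)^2,\qquad b=B_{S_n}(\beta)\,\frac{\sigma+\tau}{\sigma-\tau}.$$
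Define $\tau'\in[\tau,\sigma]$ by $\sigma^2-\tau'^2=\lambda(\sigma^2-\tau^2)$. Since $G_1$ is nonincreasing,
$$F_1(\tau')\le F_1(\sigma)+(\sigma^2-\tau^2)\lambda G_1(\tau)\le F_2(\tau).$$
As $1-\lambda\le4b$, we have $\tau'^2-\tau^2\le4B_{S_n}(\beta)(\sigma+\tau)^2$. Divide by $\tau'+\tau\ge2\tau$ and apply Lemma 5.2 with $\tau=e^{-|u|}$:
$$\tau'-\tau\le2(1+e)^2\,\tau B_{S_n}(\beta)\le72(1+e)^2e^{-R}<1000e^{-R}.\qquad\square$$

**Proof of Theorem 5.1.** By Corollary 4.1, $L$ is one of the mixtures in step 2, so $L\le H$. Apply Lemma 5.3 with $M_2=L$ and with $\beta$ a minimizer of $L$, and take the supremum over $M_1$. This gives
$$L(\hat\beta)\le H(\hat\beta)\le H(\beta')\le(1+1000e^{-R})^2L^* .\qquad\square$$

### 5.2 Tuning on-line

The same runs can imitate the individual predictions of **GD** at other rates.

**Lemma 5.4:** *For each $\beta\in(0,2)$ there are real coefficients $c_j$, one for each $\beta_j\in S_n$, such that on every sequence*
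$$\sum_t\Big(\hat y_t(\beta)-\sum_jc_j\hat y_t(\beta_j)\Big)^2\le B_{S_n}(\beta)^2L(\beta).$$

**Proof.** Let $\Gamma$ be the strictly lower triangular part of the Gram matrix of the instances. The vector of errors satisfies $(I+\beta\Gamma)\boldsymbol e(z)=\boldsymbol y$. With the nilpotent matrix $T=\Gamma(I+\Gamma)^{-1}$, this reads $\boldsymbol e(z)=(I-zT)^{-1}\boldsymbol e(0)$.

The matrix $T$ is a contraction, because
$$\|(I+\Gamma)\boldsymbol v\|^2-\|\Gamma\boldsymbol v\|^2=\boldsymbol v^\top(I+\Gamma+\Gamma^\top)\boldsymbol v\ge\Big\|\sum_tv_t\boldsymbol x_t\Big\|^2\ge0 .$$
Let $A(\lambda)=\prod_j(\lambda-z_j)/(1-z_j\lambda)$. Each factor of $A(T)$ is also a contraction, because
$$\|(I-z_jT)\boldsymbol v\|^2-\|(T-z_jI)\boldsymbol v\|^2=(1-z_j^2)\big(\|\boldsymbol v\|^2-\|T\boldsymbol v\|^2\big).$$

Assume that $\beta\notin S_n$. Since $A(z)A(1/z)=1$, partial fractions give
$$\frac{1-A(z)A(\lambda)}{1-z\lambda}=\sum_j\frac{c_j}{1-z_j\lambda}.$$
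One of the $z_j$ is $0$, so setting $\lambda=0$ shows that $\sum_jc_j=1$. Substituting $T$ for $\lambda$ gives
$$\boldsymbol e(z)-\sum_jc_j\boldsymbol e(z_j)=A(z)A(T)\boldsymbol e(z).$$
The labels cancel on the left, and the right side has norm at most $B_{S_n}(\beta)\sqrt{L(\beta)}$. □

We combine these imitations by the Aggregating Algorithm.

**Fact 5.1 ([Vov90, Vov01]):** *Given $K$ experts and labels in $[-Y,Y]$, there is an on-line algorithm whose total squared loss exceeds that of the best expert by at most $2Y^2\ln K$.*

**Theorem 5.2:** *Choose $Y>0$ and $E\ge0$. Let $N=\lceil2+E/Y^2\rceil$ and $n=\lceil\pi^{-2}\ln^2(36N^2)\rceil$. There is an on-line algorithm that accesses the instances only through $2n+1$ copies of* **GD** *and that, whenever $\max_t|y_t|\le Y$ and $L^*\le E$, has total loss at most*
$$L^*+2Y^2\ln(2N)+9Y^2 .$$

**Proof.** Consider the at most $2N$ rates with $\tau=i/N$ or $\tau=N/i$, for $1\le i\le N$. By (4.2), the monotonicity of $F$ and reflection, one of them has loss at most $(1+1/N)^2L^*$. By Lemma 5.2, $B_{S_n}\le1/N$ at each of them.

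Use their imitations from Lemma 5.4 as experts. By the triangle inequality, the best expert has loss at most
$$(1+1/N)^4L^*\le L^*+9L^*/N\le L^*+9Y^2 .$$
Now apply Fact 5.1. □

Since $L(0)=\sum_ty_t^2$, the choice $E=mY^2$ is always valid. Forming the experts' predictions takes $O(Nn)$ scalar operations per trial, whatever the inner product space.

## 6 A comparison to standard search methods

Grid search fixes $k$ rates and returns the best of them. Local search returns a local minimizer of $L$. Neither comes close to (2.2).

**Proposition 6.1:** *For every grid of $k$ rates there is a sequence on which grid search has ratio at least $1+1/k^2$.*

**Proof.** Some $\beta_0\in[0,2]$ is at distance at least $1/k$ from the grid. The two examples $(1,1),(1,\beta_0)$ have loss curve $1+(\beta-\beta_0)^2$. □

**Proposition 6.2:** *For every $K$ there is a loss curve with a local minimum in $(0,2)$ whose value exceeds $KL^*$.*

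**Proof.** Fix $0<z_0<z_1<1$. For $c>0$ consider the mixture
$$f(z)=\frac1{1-2z_0z+z^2}+\frac c{(1-z)^2}.$$
The first term has a strict maximum, equal to $1/(1-z_0^2)$, at $z_0$. For small $c$, and then for $z_2\in(z_1,1)$ close enough to $1$,
$$f(z_1)<\min\{f(z_0),f(z_2)\},\qquad f(0)<2,\qquad f(z_0)>1/(1-z_0^2).$$
By Corollary 4.1, some loss polynomial $P$ satisfies the same inequalities. It has a local minimum in $(z_0,z_2)$. Since $(1+z)^2P(z)$ is nondecreasing in $z$, the value there is at least $P(z_0)/4$, which exceeds $L^*/(8(1-z_0^2))$. Let $z_0\to1$. □

## 7 Lower bounds

We begin with two observations. For $z=e^{\mathrm i\omega}$ with $0<\omega<\pi$, formula (3.2) gives
$$\tilde P(\cos\omega)=\frac{\operatorname{Im}(zP(z))}{\sin\omega},\qquad\text{and also}\quad|1-z^2|=2\sin\omega .\tag{7.1}$$
Next, $z=-\tanh(u/2)$ maps the strip $|\operatorname{Im}u|\le\pi/2$ bijectively onto the closed unit disc without $\pm1$, and
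$$|1-z^2|=|\cosh(u/2)|^{-2}\ge e^{-|\operatorname{Re}u|}.\tag{7.2}$$

**Lemma 7.1:** *If $|S|\le k$, where $k\ge1$, then some $\beta\in(0,2)$ has $(1-z^2)B_S(\beta)\ge e^{-\pi\sqrt{k/2}}$.*

**Proof.** Let $R=\pi\sqrt{k/2}$. By (3.1), the average of $|u|+\sum_jg(u-u_j)$ over $[-R,R]$ is at most $R/2+k\pi^2/(4R)=R$. Take a point where the value is at most $R$ and use (7.2). □

**Theorem 7.1:** *For every $k$, $\rho_k\ge1+\frac14e^{-\pi\sqrt{(k+1)/2}}$.*

**Proof.** Fix a deterministic tuner and answer $1$ to each of its queries. Let $S$ consist of those of its queries and its output that lie in $(0,2)$. Let $\delta=e^{-\pi\sqrt{(k+1)/2}}$. By Lemma 7.1 there is a rate $\beta_*$ with $(1-z_*^2)B_S(\beta_*)\ge\delta$.

There is a real polynomial $\phi$ that vanishes at the points $z_j$ of $S$, has $|\phi|<1$ on the unit circle, and has $\phi(z_*)\le-B_S(\beta_*)/2$. To obtain it, multiply $\pm\frac34\prod_j(z-z_j)$ by a sufficiently long Taylor polynomial of $\prod_j(1-z_jz)^{-1}$.

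Put $P=1+\frac12(1-z^2)\phi$. By (7.1), $\tilde P\ge1-\max_{|z|=1}|\phi|>0$ on $[-1,1]$. Also, $P$ equals $1$ at every query and at the output, while $P(z_*)\le1-\delta/4$. Lemma 4.3 gives a sequence whose loss polynomial agrees with $P$ at all these points. On this sequence the answers were correct, and the ratio is at least $1/(1-\delta/4)\ge1+\delta/4$. □

We now give the tuner much more power. Suppose that the sequence is a known sequence $\boldsymbol s_0$ followed by one example $(\boldsymbol x,1)$, and that only $\boldsymbol x$ is unknown. A *$k$-probe tuner* chooses $k$ vectors, adaptively and possibly at random, and is told their inner products with $\boldsymbol x$. It then outputs a rate.

One probe reveals all the predictions of a run of **GD**, at any rate or with any prescribed schedule of rates. So every randomized $k$-run tuner is a $k$-probe tuner, even if it is shown the predictions.

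**Theorem 7.2:** *Fix $\theta>0$. For all large $k$ there is a sequence $\boldsymbol s_0$ with the following property. For every $k$-probe tuner there is an $\boldsymbol x$ with $\|\boldsymbol x\|\le1$ for which*
$$\mathbf E\,L(\hat\beta)\ge\Big(1+e^{-(1+2\theta)\pi\sqrt{k/2}}\Big)L^* .$$

We will make the loss curve of $\boldsymbol s_0$ almost constant, while its final hypotheses at different rates point in many more than $k$ almost orthogonal directions. The next lemma supplies these hypotheses.

**Lemma 7.2:** *For large $R$, let $N=2\lfloor(R-\ln R)^2/\pi^2\rfloor$. There are functions $\boldsymbol\ell=(\ell_1,\dots,\ell_N)$ on the closed unit disc and points $z_1,\dots,z_N\in(-1,1)$ such that:*

1. *$\ell_i=40e^R(1-z^2)\phi_i$, where $\phi_i$ is continuous on the closed disc, analytic inside it and real on $[-1,1]$, with $\max|\phi_i|<1$;*
2. *$\sum_i|\ell_i(z)|=O(\ln R)$ uniformly on $[-1,1]$;*
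3. *$\boldsymbol\ell(z_j)$ is within distance $o(1)$ of the $j$th coordinate vector $\boldsymbol 1_j$, uniformly in $j$.*

**Proof.** Let $\operatorname{sinc}v=\sin(\pi v)/(\pi v)$. For $1\le i\le N/2$, put $u_i=R-\pi\sqrt i\in[\ln R,R]$ and
$$\ell_i=e^{-(u-u_i)^2}\operatorname{sinc}\!\Big(\frac{(R-u)^2}{\pi^2}-i\Big).$$
Obtain the other half of the functions and points by replacing $u$ with $-u$.

Let $i\le N/2$, $p=\operatorname{Re}u$ and $d=|p-u_i|$. We have $|\operatorname{sinc}v|\le e^{\pi|\operatorname{Im}v|}$ and $|R-p|+|p|\le R+2d$. So on the strip, (7.2) gives
$$\left|\frac{\ell_i}{1-z^2}\right|\le e^{\pi^2/4-d^2+|R-p|+|p|}\le e^{R+\pi^2/4+2d-d^2}\le e^{R+\pi^2/4+1}<33e^R .$$
The same estimate shows that the quotient tends to $0$ as $z\to\pm1$. By symmetry this proves part 1.

Part 2 follows from $|\operatorname{sinc}v|\le\min\{1,1/|v|\}$ for real $v$. For part 3, if $i$ and $j$ belong to the same half, then $\ell_i(z_j)$ is $1$ for $i=j$ and $0$ otherwise. If they belong to different halves, then $|\ell_i(z_j)|\le e^{-4\ln^2R}$. □

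**Proof of Theorem 7.2.** Apply Lemma 7.2 with $R=(1+\theta)\pi\sqrt{k/2}$, so that $N=((1+\theta)^2-o(1))k$. Put $\gamma=e^{-R}/(80\sqrt N)$. Implied constants may depend on $\theta$.

*The sequence.* Approximate each $\phi_i$ uniformly on the closed disc by a real polynomial $\psi_i$ with $\max|\psi_i|<1$. Put
$$q_i(z)=\frac{(1-z^2)\psi_i(z)}{2\sqrt N},\qquad a_i(z)=\frac{q_i(0)-q_i(z)}z .$$
On the $i$th axis of $\boldsymbol R^N$ place the block that Lemma 4.2 gives for $a_i$. Since $q_i(1)=0$, its final hypothesis is $q_i(z)$, which approximates $\gamma\ell_i(z)$.

By (7.1), $\tilde a_i^2\le\max|\psi_i|^2/N<1/N$ on $[-1,1]$. If $P_1$ is the total loss polynomial of the $N$ blocks, then $1-P_1$ has positive transform on $[-1,1]$. By Lemma 4.3 and Theorem 4.1, we can append examples on two further axes whose loss polynomial approximates $1-P_1$. The result is $\boldsymbol s_0$.

Let $\boldsymbol x\in\boldsymbol R^N$ with $\|\boldsymbol x\|\le1$, and put $f(z)=\gamma(\boldsymbol\ell(z),\boldsymbol x)$. By part 1 of Lemma 7.2, $|f|\le1/2$ on $[-1,1]$. Make the approximations fine enough that, for all such $\boldsymbol x$, the loss polynomial $P$ of the whole sequence satisfies
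$$\big|P(z)-1-(1-f(z))^2\big|\le\frac\gamma{4N}\qquad(-1\le z\le1).\tag{7.3}$$

*The last instance.* Let $\boldsymbol v$ be a standard Gaussian vector in $\boldsymbol R^N$ and let $\boldsymbol x=\boldsymbol v/N$. Extend the tuner arbitrarily to answers that can arise only when $\|\boldsymbol x\|>1$.

Condition on the tuner's random choices and on its $k$ answers. This fixes its output $\hat z$. By induction on the probes, $\boldsymbol v$ is conditionally Gaussian, and its covariance is the orthogonal projection $\Pi$ onto a subspace $V$ of dimension at least $N-k$. Projecting further onto $V\cap\boldsymbol\ell(\hat z)^\perp$ shows that
$$\sum_j\big\|\Pi(\boldsymbol 1_j-\boldsymbol\ell(\hat z))\big\|^2\ge N-k-1 .$$
Let $j$ be the first index with the largest summand. By part 3 of Lemma 7.2, the conditionally Gaussian variable
$$D=(\boldsymbol\ell(z_j)-\boldsymbol\ell(\hat z),\boldsymbol v)$$
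has conditional variance bounded below by a positive constant.

By part 2, $|D|\le O(\ln k)\max_i|v_i|$, so $\mathbf E|D|=O(\ln^{3/2}k)$. By Markov's inequality, with probability at least $1/2$ the conditional mean of $D$ has absolute value $O(\ln^{3/2}k)$. The lower bound for Gaussian tails now gives $\Pr(D\ge1)\ge e^{-O(\ln^3k)}$. Since $\Pr(\|\boldsymbol v\|>N)\le2Ne^{-N/2}$, the event
$$\mathcal A=\{D\ge1,\ \|\boldsymbol x\|\le1\}$$
also has probability at least $e^{-O(\ln^3k)}$.

On $\mathcal A$ we have $f(z_j)-f(\hat z)\ge\gamma/N$. From $|f|\le1/2$ and (7.3) we get $P(\hat z)-P(z_j)\ge\gamma/(2N)$ and $P(z_j)\le4$. So the ratio is at least $1+\gamma/(8N)$ on $\mathcal A$, and it is never less than $1$. Conditioned on $\|\boldsymbol x\|\le1$, the expected ratio is therefore at least
$$1+\frac{\gamma}{8N}\Pr(\mathcal A)\ \ge\ 1+e^{-R-O(\ln^3k)}\ \ge\ 1+e^{-(1+2\theta)\pi\sqrt{k/2}}$$
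for large $k$. Some fixed $\boldsymbol x$ does at least as well as this average. □

## 8 Discussion and conclusions

Applied to a pair of runs, the progress inequality of [CLW93] imposes one positivity condition on the loss curve, and no other condition exists. This description determines the worst-case cost of finding the best rate. Adaptivity improves the excess ratio of a deterministic tuner by at most a constant factor. Randomization and access to the predictions leave the leading term of (2.3) unchanged.

We have not optimized the constant $1000$, and Theorem 5.1 says little when the number of runs is small. We do not know whether $(\rho_k-1)e^{\pi\sqrt{k/2}}$ converges. Our lower bounds also place no limit on the number $m$ of examples. Since $2m-1$ runs determine $L$ exactly, it would be interesting to find the joint dependence on $m$ and $\varepsilon$.

Finally, Lemma 4.1 uses the linearity of the update in an essential way. It is open whether a polylogarithmic number of runs suffices for the logistic loss, or for tuning a rate and a momentum parameter together.

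## References

[AAS+16] J. Arenas-García, L.A. Azpicueta-Ruiz, M.T.M. Silva, V.H. Nascimento, and A.H. Sayed. Combinations of adaptive filters. *IEEE Signal Processing Magazine*, 33(1), 2016. arXiv:2112.12245.

[ACG02] P. Auer, N. Cesa-Bianchi, and C. Gentile. Adaptive and self-confident on-line learning algorithms. *Journal of Computer and System Sciences*, 64, 2002.

[BR09] B. Beckermann and L. Reichel. Error estimates and evaluation of matrix functions via the Faber transform. *SIAM Journal on Numerical Analysis*, 47, 2009.

[CBS26] N. Colomban, F. Bach, and F. Schaipp. Asymptotic risk of learning-rate schedules for least-squares regression with discretely distributed features. arXiv:2610.16518, 2026.

[CH22] Y. Carmon and O. Hinder. Making SGD parameter-free. *Conference on Learning Theory*, 2022.

[CLW93] N. Cesa-Bianchi, P.M. Long, and M.K. Warmuth. Worst-case quadratic loss bounds for on-line prediction of linear functions by gradient descent. Technical Report UCSC-CRL-93-36, UC Santa Cruz, 1993.

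[DDB20] A. Dieuleveut, A. Durmus, and F. Bach. Bridging the gap between constant step size stochastic gradient descent and Markov chains. *Annals of Statistics*, 48, 2020.

[DKZ09] V. Druskin, L. Knizhnerman, and M. Zaslavsky. Solution of large scale evolutionary problems using rational Krylov subspaces with optimized shifts. *SIAM Journal on Scientific Computing*, 31, 2009.

[EKH21] T. van Erven, W.M. Koolen, and D. van der Hoeven. MetaGrad: adaptation using multiple learning rates in online learning. *Journal of Machine Learning Research*, 22, 2021.

[Far92] N.R. Farnum. Exponential smoothing: behavior of the ex-post sum of squares near 0 and 1. *Journal of Forecasting*, 11, 1992.

[Gan76] T. Ganelius. Rational approximation in the complex plane and on the line. *Annales Academiae Scientiarum Fennicae, Series A I*, 2, 1976.

[GR17] R. Gupta and T. Roughgarden. A PAC approach to application-specific algorithm selection. *SIAM Journal on Computing*, 46, 2017.

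[HS05] R. Haller and R. Szwarc. Kaczmarz algorithm in Hilbert space. *Studia Mathematica*, 169, 2005.

[HSK96] B. Hassibi, A.H. Sayed, and T. Kailath. $H^\infty$ optimality of the LMS algorithm. *IEEE Transactions on Signal Processing*, 44, 1996.

[KEG14] W.M. Koolen, T. van Erven, and P. Grünwald. Learning the learning rate for prediction with expert advice. *Advances in Neural Information Processing Systems*, 27, 2014.

[New64] D.J. Newman. Rational approximation to $|x|$. *Michigan Mathematical Journal*, 11, 1964.

[Vov90] V. Vovk. Aggregating strategies. *Third Workshop on Computational Learning Theory*, 1990.

[Vov01] V. Vovk. Competitive on-line statistics. *International Statistical Review*, 69, 2001.

[ZYA+26] Y. Zhao, Y.-H. Yan, A. Attia, T. Koren, L. Zhang, and P. Zhao. Towards fully parameter-free stochastic optimization: grid search with self-bounding analysis. arXiv:2604.16888, 2026.
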